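# Learning Arbitrary Lindbladians with a Bounded Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Yu proved that any $n$-qubit Lindbladian of dynamical strength at most $\Lambda$ can be learned to entrywise error $\varepsilon$, without ancillas or control, from $\widetilde O(\Lambda^2/\varepsilon^2)$ experiments and $\widetilde O(\Lambda/\varepsilon^2)$ total evolution time. We give a short, elementary proof. The main step is a single experiment that yields an unbiased estimator of modulus at most $3$ for every entry of a channel's process matrix. Its analysis is a counting argument, which replaces process shadows, stabilizer $3$-designs and median-of-means estimation. The proof also lowers the classical running time from $\widetilde O(n^3\Lambda^{10}/\varepsilon^{10})$ to $\widetilde O(n^3\Lambda^{6}/\varepsilon^{6})$.

## 1 Introduction

Calibrating a quantum device requires a model of its noise as well as its Hamiltonian. For time-independent Markovian dynamics, both are contained in the *Lindbladian* [GKS76, Lin76]

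$$
\mathcal L(\rho)=-\mathrm i\sum_{a\ne0}h_a[P_a,\rho]+\sum_{a,b\ne0}\gamma_{ab}\Big(P_a\rho P_b-\tfrac12\{P_bP_a,\rho\}\Big).\tag{1}
$$

Here the $P_a$ are the $n$-qubit Pauli operators, $P_0=I$, the $h_a$ are real, and the matrix $(\gamma_{ab})$ is positive semidefinite.

There are exponentially many coefficients. Chen and Yu [CY26] nevertheless showed that a bound on the norm of $\mathcal L$ is enough to learn all of them efficiently. Their proof carries Chebyshev interpolation through two learning stages, and it controls an unbounded shadow estimator through third moments of stabilizer states.

> *How much of this machinery does the theorem need?*

We prove the theorem from Pauli orthogonality, a partition of the Pauli operators into commuting classes, the exponential series and Hoeffding's inequality.

### 1.1 Results

**Access model and resource measures.** We work in the model of [CY26]. An experiment consists of a state preparation, one uninterrupted use of $e^{t\mathcal L}$ for a chosen duration $t$, and a measurement. Only the $n$ system qubits are involved, so all our algorithms are *ancilla-free* and *control-free*. We write $N_{\rm exp}$ for the number of experiments and $T_{\rm tot}$ for the sum of their durations.

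**Strength parameter.** The learner knows a number $\Lambda$ that bounds the *dynamical strength* $\|\mathcal L^\dagger\|_{\infty\to\infty}$. Nothing else is assumed about $\mathcal L$.

**Learning arbitrary Lindbladians.** Estimates are returned as a list, and unlisted coefficients are read as zero.

**Problem 1.1 (Lindbladian learning).** Given $\Lambda$, $\varepsilon$ and $\delta$, output estimates such that, with probability at least $1-\delta$, we have $|\hat h_a-h_a|\le\varepsilon$ and $|\hat\gamma_{ab}-\gamma_{ab}|\le\varepsilon$ for all $a,b\ne0$.

**Theorem 1.2 (Arbitrary Lindbladian learning, informal version of Theorem 4.4).** *For $0<\varepsilon\le\Lambda$ and $\delta=0.01$, Problem 1.1 can be solved with*

$$
N_{\rm exp}=\widetilde O(\Lambda^2/\varepsilon^2),\qquad T_{\rm tot}=\widetilde O(\Lambda/\varepsilon^2),
$$

*and classical time $\widetilde O(n^3\Lambda^6/\varepsilon^6)$. All durations are $\widetilde\Theta(1/\Lambda)$, and a successful run returns at most $9\Lambda^2/\varepsilon^2$ nonzero estimates.*

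This is the main theorem of [CY26], with exponent $6$ in place of $10$ in the running time. Their upper bound for $k$-local Lindbladians follows as Corollary 4.5.

### 1.2 Related work

**Lindbladian learning.** Other efficient algorithms assume locality [FMD+24, ACG+26, LTW26, MBFR26, FST26] or sparsity [IRG+26, RIG+26, ZG26]. The only earlier proof we know without such assumptions is that of Chen and Yu. We keep their plan of finding candidate labels by displacement sampling and then estimating the candidates. We also keep their Parseval bound and final thresholding, and we reprove everything we use. Table 1 lists the changes.

| Step | Chen and Yu [CY26] | This paper |
|---|---|---|
| From evolution to generator | Chebyshev rule and Choi derivative bounds, in both stages | One power series, after both stages |
| Candidate labels | Pauli-twirled mixture over times | Cauchy–Schwarz for a fixed channel |
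| Off-diagonal entries | Polarization into rank-one witnesses | Estimated directly |
| Concentration | $3$-design moment bound, median of means | Bounded variable, sample mean |
| Evaluating a sample | Stabilizer overlaps with phases | One linear system, two eigenvalues |

*Table 1. The two proofs.*

The closest estimator to ours is that of Zhou and Gong [ZG26], who also use displacement sampling. They sample a random term of the inversion formula (3) below, which also appears in [MBFR26, Lemma 3.1]. Their experiment depends on the label sum $a+b$ of the target entry, so each sum needs its own data. Our contribution is a sampling rule under which one experiment serves every sum.

**Tomography with commuting classes.** The partition we use is the standard construction of mutually unbiased bases [WF89, BBRV02]. Bendersky, Pastawski and Paz [BPP08] used these bases to estimate all diagonal process-matrix entries from shared data. They also located the large diagonal entries by combining displacements in two bases. Individual off-diagonal entries are estimated without ancillas in [SBLP11], and full process tomography with these bases is studied in [SKKG21].

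For states, Morris and Dakić [MD19] obtain bounded estimators of matrix entries from these bases. Wang [Wan25] puts half the sampling weight on one basis, as we will do with the input basis. Importance sampling of Pauli expectations is also the idea behind direct fidelity estimation [FL11] and its grouped version [BS26].

### 1.3 Technical overview

**Reduction to channels.** The generator is close to a linear combination of the identity map and logarithmically many channels $e^{t_j\mathcal L}$, with total weight $\widetilde O(\Lambda)$. It therefore suffices to learn the process matrix $(\chi_{ab})$ of an arbitrary channel to entrywise error $\eta=\widetilde\Theta(\varepsilon/\Lambda)$.

**Support learning.** Two experiments in the $Z$ basis reveal the $X$-parts of $a$ and $b$ with probability at least $|\chi_{ab}|^2$. The same holds with $X$ and $Z$ exchanged. Repeating $\widetilde O(\eta^{-2})$ times gives a short list containing all large entries.

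**A bounded estimator.** The entry $\chi_{ab}$ is an average, over labels $\ell$, of a known phase times the correlation between $P_\ell$ at the input and $P_{\ell+a+b}$ at the output. We prepare an eigenstate of one commuting class $L$ and measure a class $M$. Two distinct classes span the label space, so for *every* pair $(a,b)$ this experiment samples one of the required correlations. Choosing $M=L$ half of the time supplies the remaining terms and makes all labels $\ell$ equally likely.

### 1.4 Discussion

As in [CY26], the estimation stage uses entangling Clifford circuits before and after the evolution. The one ingredient we add is the partition into commuting classes, which is proved in Lemma 2.1. We do not reprove the lower bounds of [ACG+26, CY26]. These are separate results, which show that both experimental costs are optimal up to polylogarithmic factors.

## 2 Background

### 2.1 Notation

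Let $d=2^n$ and $[q]=\{1,\dots,q\}$. The Hilbert–Schmidt and operator norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. For a superoperator $\mathcal N$ with Hilbert–Schmidt adjoint $\mathcal N^\dagger$, put

$$
\|\mathcal N\|:=\|\mathcal N^\dagger\|_{\infty\to\infty}=\max_{\|A\|_\infty\le1}\|\mathcal N^\dagger(A)\|_\infty .
$$

This norm is submultiplicative, and the promise reads $\|\mathcal L\|\le\Lambda$. A tilde in asymptotic notation hides polylogarithmic factors. We count scalar arithmetic at unit cost and allow exact uniform sampling from finite sets.

### 2.2 Pauli operators

For a *label* $a=(z,x)\in\mathbb F_2^{2n}$, let $P_a$ be the Hermitian Pauli string proportional to $Z^zX^x$. The product $P_aP_b$ equals $P_{a+b}$ up to a power of $\mathrm i$ that is computable in time $O(n)$. The operators $P_{(z,x)}$ and $P_{(z',x')}$ commute exactly when $z\cdot x'=x\cdot z'$. We use the standard identities

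$$
\operatorname{tr}(P_aP_b)=d\,\mathbf 1[a=b],\qquad \sum_\ell P_\ell AP_\ell=d\operatorname{tr}(A)\,I.\tag{2}
$$

**Lemma 2.1 (Commuting classes [WF89, BBRV02]).** *There are $d+1$ subspaces of $\mathbb F_2^{2n}$ of dimension $n$, called classes, such that the Pauli operators of each class commute and every nonzero label lies in exactly one class.*

*Proof.* Identify $\mathbb F_2^n$ with the field $\mathbb F_d=\mathbb F_2[\theta]/(f)$, where $f$ is irreducible of degree $n$. Let $\tau(u)$ be the constant coefficient of $u$. For $s\in\mathbb F_d$, let $S_s$ be the binary matrix of the symmetric bilinear form $(u,v)\mapsto\tau(suv)$. Take

$$
L_s=\{(S_sx,x):x\in\mathbb F_2^n\},\qquad L_\infty=\{(z,0):z\in\mathbb F_2^n\}.
$$

Symmetry of $S_s$ gives commutation. For $s\ne0$ the form is nondegenerate, as the choice $v=(su)^{-1}$ shows. Hence $S_s-S_{s'}=S_{s-s'}$ is invertible for $s\neq s'$, and distinct classes meet only in $0$. Together they contain $(d+1)(d-1)=d^2-1$ nonzero labels, which is all of them. ∎

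Write $[\ell]$ for the class containing $\ell\ne0$, and set $[0]:=L_\infty$. Let $\mathcal B_L$ be the joint eigenbasis of the class $L$, viewed as a set of $d$ rank-one projectors.

**Implementation.** For $L_\infty$ this is the computational basis. For $L_s$ it is the image of the computational basis under the following circuit: Hadamard gates on all qubits, a phase gate on each $i$ with $(S_s)_{ii}=1$, and a controlled-$Z$ on each pair $i<j$ with $(S_s)_{ij}=1$. Indeed, this circuit conjugates $Z_i$ to $\pm P_{(S_se_i,e_i)}$. The entries $(S_s)_{ij}=\tau(s\theta^{i+j})$, for $0\le i,j<n$, take total time $O(n^2)$. Multiplying generators gives any eigenvalue $\operatorname{tr}(P_\ell\psi)$, for $\ell\in L$ and $\psi\in\mathcal B_L$, in time $O(n^2)$.

We treat $f$ as given, since a Las Vegas algorithm finds an irreducible binary polynomial of degree $n$ in expected time $\widetilde O(n^3)$ [Rab80]. With $O(\log(2/\delta))$ truncated attempts it fails with probability at most $\delta/2$. Including this step and halving $\delta$ elsewhere changes no bound in Theorem 4.4 or Corollary 4.5.

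### 2.3 The process matrix and Lindbladian coefficients

**Lemma 2.2 (Inversion and Parseval).** *Every superoperator has a unique expansion $\mathcal N(\rho)=\sum_{a,b}\chi_{ab}(\mathcal N)P_a\rho P_b$. Its coefficients satisfy*

$$
\chi_{ab}(\mathcal N)=\frac1{d^3}\sum_\ell\operatorname{tr}\big(P_bP_\ell P_a\,\mathcal N(P_\ell)\big),\tag{3}
$$

$$
\sum_{a,b}|\chi_{ab}(\mathcal N)|^2\le\|\mathcal N\|^2.\tag{4}
$$

*Proof.* Use the inner product $\langle\mathcal M,\mathcal N\rangle=d^{-3}\sum_\ell\operatorname{tr}(\mathcal M(P_\ell)^\dagger\mathcal N(P_\ell))$. By (2), the maps $\rho\mapsto P_a\rho P_b$ and $\rho\mapsto P_{a'}\rho P_{b'}$ have inner product $d^{-2}\operatorname{tr}(P_aP_{a'})\operatorname{tr}(P_bP_{b'})$. These $d^4$ maps therefore form an orthonormal basis, which gives the expansion and (3).

Each basis map is its own adjoint, so $\chi_{ab}(\mathcal N^\dagger)=\overline{\chi_{ab}(\mathcal N)}$. The left side of (4) thus equals $d^{-3}\sum_\ell\|\mathcal N^\dagger(P_\ell)\|_2^2$. Each of the $d^2$ summands is at most $d\|\mathcal N\|^2$. ∎

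To read off the coefficients of $\mathcal L$, put $H=\sum h_aP_a$ and $G=\sum\gamma_{ab}P_bP_a$. Then (1) becomes

$$
\mathcal L(\rho)=(-\mathrm iH-G/2)\rho+\rho(\mathrm iH-G/2)+\sum_{a,b\ne0}\gamma_{ab}P_a\rho P_b .
$$

The operator $G$ is Hermitian, so its Pauli coefficients are real. Consequently,

$$
h_a=\operatorname{Im}\chi_{0a}(\mathcal L),\qquad\gamma_{ab}=\chi_{ab}(\mathcal L)\qquad(a,b\ne0).\tag{5}
$$

### 2.4 Derivative estimation by extrapolation

The next rule is the classical central difference formula for a second derivative (see [For88]), applied to $s\mapsto e^{s^2\mathcal L}$. For an integer $q\ge1$ and $j\in[q]$, set

$$
t_j=\frac{j^2}{q^2\Lambda},\qquad w_j=\prod_{i\in[q]\setminus\{j\}}\frac{i^2}{i^2-j^2}.\tag{6}
$$

**Lemma 2.3 (Extrapolation from square times).** *If $\|\mathcal L\|\le\Lambda$, then*

$$
\sum_{j=1}^q\frac{|w_j|}{t_j}\le4q^2\Lambda,\qquad\Big\|\sum_{j=1}^qw_j\frac{e^{t_j\mathcal L}-\mathrm{id}}{t_j}-\mathcal L\Big\|\le\frac{2\Lambda}{q!}.
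$$

*Proof.* We have $\prod_{i\ne j}|i-j|=(j-1)!\,(q-j)!$ and $\prod_{i\ne j}(i+j)=(q+j)!/(2j\cdot j!)$. Hence

$$
|w_j|=\frac{2\,(q!)^2}{(q-j)!\,(q+j)!}=2\binom{2q}{q+j}\Big/\binom{2q}{q}\le2 .
$$

The first bound follows from $\sum_jj^{-2}\le2$.

The $w_j$ are the values at $0$ of the Lagrange polynomials for $t_1,\dots,t_q$, so $\sum_jw_jt_j^k=\mathbf 1[k=0]$ for $0\le k<q$. Expanding the exponentials shows that the difference in the second bound is

$$
\sum_{j=1}^q w_j\sum_{k\ge q}\frac{t_j^k\mathcal L^{k+1}}{(k+1)!}.
$$

Since $t_j\Lambda\le1$, its norm is at most $2q\Lambda\sum_{k>q}1/k!\le2\Lambda/q!$. The last step uses $k!\ge q!\,(q+1)^{k-q}$. ∎

### 2.5 Concentration inequalities

We apply Hoeffding's inequality to real and imaginary parts, each with deviation $\eta/\sqrt2$.

**Fact 2.4 ([Hoe63]).** *Let $Y$ be a complex random variable with $|Y|\le3$. The mean of $N$ independent copies of $Y$ differs from $\mathbb EY$ by more than $\eta$ with probability at most $4e^{-N\eta^2/36}$.*

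## 3 Threshold support learning for channels

In this section and in Section 4.1, $\mathcal E(\rho)=\sum_rK_r\rho K_r^\dagger$ is an arbitrary $n$-qubit channel. An experiment uses $\mathcal E$ once, and $\chi_{ab}$ means $\chi_{ab}(\mathcal E)$.

### 3.1 From large entries to displacements

Let $\kappa_{ra}=\operatorname{tr}(P_aK_r)/d$ be the Pauli coefficients of $K_r$. Then $\chi_{ab}=\sum_r\kappa_{ra}\overline{\kappa_{rb}}$, and $\sum_a\chi_{aa}=\sum_r\operatorname{tr}(K_r^\dagger K_r)/d=1$. By Cauchy–Schwarz,

$$
|\chi_{ab}|^2\le\chi_{aa}\chi_{bb},\qquad\text{and hence}\qquad\sum_{a,b}|\chi_{ab}|^2\le1.\tag{7}
$$

A *displacement* in the $Z$ or $X$ basis is sampled as follows. Prepare the basis state indexed by a uniform $u\in\mathbb F_2^n$, apply $\mathcal E$, measure in the same basis to get $v$, and return $u+v$.

**Lemma 3.1 (Displacement probabilities).** *Let $a=(z,x)$. A $Z$-basis displacement equals $x$ with probability at least $\chi_{aa}$. An $X$-basis displacement equals $z$ with probability at least $\chi_{aa}$.*

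*Proof.* In the $Z$ basis, $P_a|u\rangle$ equals $|u+x\rangle$ up to a phase. The probability of displacement $x$ is therefore

$$
\sum_r\mathbb E_u\big|\langle u|P_aK_r|u\rangle\big|^2\ge\sum_r\big|\mathbb E_u\langle u|P_aK_r|u\rangle\big|^2=\sum_r|\kappa_{ra}|^2=\chi_{aa}.
$$

In the $X$ basis, $P_a$ shifts the index by $z$, and the same calculation applies. ∎

### 3.2 Sampling candidate pairs

**Theorem 3.2 (Threshold support learning).** *Let $\eta,\delta\in(0,1)$ and $R=\lceil\eta^{-2}\ln(2/(\eta^2\delta))\rceil$. With $4R$ experiments and time $O(nR^2)$, one can list at most $R^2$ pairs of labels so that, with probability at least $1-\delta$, every $(a,b)$ with $|\chi_{ab}|\ge\eta$ is listed.*

*Proof.* Using independent experiments, sample $R$ ordered pairs $(x,x')$ of $Z$-basis displacements and $R$ ordered pairs $(z,z')$ of $X$-basis displacements. List all $R^2$ combinations $((z,x),(z',x'))$.

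Suppose $a=(z,x)$ and $b=(z',x')$ satisfy $|\chi_{ab}|\ge\eta$. By Lemma 3.1 and (7), each $Z$-basis pair equals $(x,x')$ with probability at least $\chi_{aa}\chi_{bb}\ge\eta^2$. The same bound holds for each $X$-basis pair and $(z,z')$. So $(a,b)$ is missed with probability at most $2e^{-R\eta^2}\le\eta^2\delta$. By (7) there are at most $\eta^{-2}$ such pairs, and a union bound finishes the proof. ∎

## 4 Learning coefficients by two-class probing

### 4.1 A bounded estimator

A *probe* is the following experiment, which does not depend on the entry to be estimated.

1. Draw a uniformly random class $L$. With probability $1/2$ set $M=L$. Otherwise draw $M$ uniformly from the other $d$ classes.
2. Prepare a uniformly random $\psi\in\mathcal B_L$, apply $\mathcal E$, and measure in $\mathcal B_M$. Call the outcome $\phi$.

Since $|L\cap M|$ is $d$ for equal classes and $1$ for distinct classes, each ordered pair of classes has probability

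$$
\Pr[L,M]=\frac{|L\cap M|}{2d(d+1)}.\tag{8}
$$

To estimate $\chi_{ab}$ from the record $(L,M,\psi,\phi)$, put $c=a+b$. If the set $L\cap(c+M)$ is nonempty, draw a label $\ell$ uniformly from it, using fresh classical randomness. *Accept* $\ell$ if $[\ell]=L$ and $[\ell+c]=M$. This test can fail only when $\ell$ or $\ell+c$ is zero, and it prevents the zero label from being counted in several classes. Define

$$
Y_{ab}=\begin{cases}\dfrac{2(d+1)}d\,\operatorname{tr}(P_\ell\psi)\,\operatorname{tr}(P_bP_\ell P_a\,\phi)&\text{if a label $\ell$ is accepted},\\[4pt]0&\text{otherwise}.\end{cases}
$$

**Lemma 4.1 (Bounded unbiased estimator).** *For all labels $a,b$, we have $|Y_{ab}|\le3$ and $\mathbb EY_{ab}=\chi_{ab}$. The value $Y_{ab}$ is computable in time $O(n^3)$.*

*Proof.* Write $Q_\ell=P_bP_\ell P_a$, which is a phase times $P_{\ell+c}$. If $\ell$ is accepted, then $P_\ell$ is diagonal in $\mathcal B_L$ and $Q_\ell$ is diagonal in $\mathcal B_M$. Both traces are then eigenvalues of unitaries, so $|Y_{ab}|=2(d+1)/d\le3$. Computing $Y_{ab}$ requires these two eigenvalues and one Gaussian elimination over $\mathbb F_2$ to draw $\ell$.

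Now fix a label $\ell$. It can be accepted under exactly one pair of classes, namely $(L,M)=([\ell],[\ell+c])$. For that pair, $L\cap(c+M)$ is the coset $\ell+(L\cap M)$. By (8),

$$
\Pr[\ell\text{ is accepted}]=\frac{|L\cap M|}{2d(d+1)}\cdot\frac1{|L\cap M|}=\frac1{2d(d+1)}.
$$

Conditioned on this event, $(\psi,\phi)\in\mathcal B_L\times\mathcal B_M$ has probability $\operatorname{tr}(\phi\,\mathcal E(\psi))/d$. The spectral decompositions $P_\ell=\sum_\psi\operatorname{tr}(P_\ell\psi)\psi$ and $Q_\ell=\sum_\phi\operatorname{tr}(Q_\ell\phi)\phi$ give

$$
\mathbb E\big[\operatorname{tr}(P_\ell\psi)\operatorname{tr}(Q_\ell\phi)\,\big|\,\ell\text{ is accepted}\big]=\frac1d\operatorname{tr}\big(Q_\ell\,\mathcal E(P_\ell)\big).
$$

Summing over $\ell$ and using (3),

$$
\mathbb EY_{ab}=\sum_\ell\frac1{2d(d+1)}\cdot\frac{2(d+1)}d\cdot\frac1d\operatorname{tr}\big(Q_\ell\,\mathcal E(P_\ell)\big)=\chi_{ab}.\qquad∎
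$$

**Theorem 4.2 (Coefficient learning).** *Let $\eta,\delta\in(0,1)$. For any list of at most $m$ pairs of labels, $N=\lceil36\eta^{-2}\ln(4m/\delta)\rceil$ probes and time $O(n^3mN)$ suffice to estimate all listed entries $\chi_{ab}$ to error $\eta$, with probability at least $1-\delta$.*

*Proof.* For each listed pair, average $Y_{ab}$ over the same $N$ independent probes. Apply Lemma 4.1, Fact 2.4 and a union bound over the list. ∎

**Corollary 4.3 (Learning arbitrary channels).** *With probability at least $1-\delta$, all entries $\chi_{ab}$ can be estimated to error $\eta$ using $O(B)$ nonadaptive experiments and time $O(n^3B^3)$, where $B=\eta^{-2}\ln(2/(\eta\delta))$.*

*Proof.* Apply Theorem 3.2, and then apply Theorem 4.2 to the resulting list, with fresh experiments and $m=R^2$. Give each step failure probability $\delta/2$. When both succeed, every listed entry is estimated to error $\eta$. Every unlisted entry has modulus below $\eta$ and may be reported as zero. Both $R$ and $N$ are $O(B)$, and no experiment depends on an earlier outcome. ∎

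### 4.2 The algorithm and guarantee

By (4) and (5), no coefficient of $\mathcal L$ exceeds $\Lambda$ in modulus. The empty list therefore solves Problem 1.1 when $\varepsilon>\Lambda$, and we assume $\varepsilon\le\Lambda$.

**Algorithm 1 (Learning a Lindbladian).**

1. Let $q$ be the least positive integer with $q!\ge12\Lambda/\varepsilon$. Set $\eta=\varepsilon/(24q^2\Lambda)$, and take $t_j,w_j$ from (6).
2. For each $j\in[q]$, apply Corollary 4.3 to $e^{t_j\mathcal L}$ with error $\eta$ and failure probability $\delta/q$. Call the resulting sparse matrix $\hat\chi^{(j)}$.
3. Form $\tilde\chi=\sum_j(w_j/t_j)\hat\chi^{(j)}$. For $a,b\ne0$, estimate $h_a$ by $\operatorname{Im}\tilde\chi_{0a}$ and $\gamma_{ab}$ by $\tilde\chi_{ab}$.
4. Output the estimates whose modulus is at least $2\varepsilon/3$.

**Theorem 4.4 (Learning arbitrary Lindbladians).** *Let $\mathcal L$ be an $n$-qubit Lindbladian with $\|\mathcal L^\dagger\|_{\infty\to\infty}\le\Lambda$, and let $0<\varepsilon\le\Lambda$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the output of Algorithm 1 has all three of the following properties:*

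- *every coefficient is estimated to error at most $\varepsilon$;*
- *every coefficient of modulus at least $\varepsilon$ has a nonzero estimate;*
- *at most $9\Lambda^2/\varepsilon^2$ estimates are nonzero.*

*The algorithm is nonadaptive, ancilla-free and control-free. Its durations lie in $[1/(q^2\Lambda),1/\Lambda]$, where $q=O(\log(2\Lambda/\varepsilon))$. It uses*

$$
N_{\rm exp}=O\Big(\frac{q^5\Lambda^2}{\varepsilon^2}\log\frac{2\Lambda}{\varepsilon\delta}\Big),\qquad T_{\rm tot}\le\frac{N_{\rm exp}}\Lambda,
$$

*and classical time $\widetilde O(n^3\Lambda^6\varepsilon^{-6}\log^3(2/\delta))$.*

*Proof.* With probability at least $1-\delta$, all $q$ calls in Step 2 succeed. We work on this event.

*Accuracy.* Let $(a,b)\ne(0,0)$, so that $\chi_{ab}(\mathrm{id})=0$. By (4), each process-matrix entry of a superoperator is bounded by its norm. Lemma 2.3 therefore gives

$$
|\tilde\chi_{ab}-\chi_{ab}(\mathcal L)|\le\eta\sum_j\frac{|w_j|}{t_j}+\frac{2\Lambda}{q!}\le\frac\varepsilon6+\frac\varepsilon6=\frac\varepsilon3.\tag{9}
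$$

By (5), every estimate in Step 3 has error at most $\varepsilon/3$. A coefficient dropped in Step 4 thus has modulus less than $\varepsilon$. This proves the first two properties.

*Output size.* A coefficient kept in Step 4 has modulus at least $\varepsilon/3$. By (5), the kept coefficients correspond to distinct entries of $\chi(\mathcal L)$ of modulus at least $\varepsilon/3$. By (4), there are at most $9\Lambda^2/\varepsilon^2$ such entries.

*Resources.* The range of durations follows from (6). Each of the $q$ calls uses $O(B)$ experiments and time $O(n^3B^3)$, where

$$
B=\frac1{\eta^{2}}\ln\frac{2q}{\eta\delta}=O\Big(\frac{q^4\Lambda^2}{\varepsilon^2}\log\frac{2\Lambda}{\varepsilon\delta}\Big).
$$

Steps 3 and 4 merge and scan $q$ lists of length $O(B^2)$, which fits within the same time bound. ∎

For the local case, write $\mathcal L=\sum_S\mathcal L_S$, where $\mathcal L_S$ collects the terms of (1) whose Pauli operators together act on exactly the qubits in $S$. We call $\mathcal L$ *$k$-local* if only terms with $|S|\le k$ have nonzero coefficients. Its *local dynamical strength* is $\max_i\sum_{S\ni i}\|\mathcal L_S\|$.

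**Corollary 4.5 (Generic $k$-local learning).** *Fix $k$. For $k$-local Lindbladians of local dynamical strength at most $\Lambda_{\rm loc}$, and $0<\varepsilon\le n\Lambda_{\rm loc}$, Problem 1.1 can be solved nonadaptively with*

$$
N_{\rm exp}=\widetilde O\Big(\frac{n^2\Lambda_{\rm loc}^2}{\varepsilon^2}\log\frac{2n}\delta\Big),\qquad T_{\rm tot}=\widetilde O\Big(\frac{n\Lambda_{\rm loc}}{\varepsilon^2}\log\frac{2n}\delta\Big),
$$

*and classical time $\widetilde O(n^{k+5}\Lambda_{\rm loc}^2\varepsilon^{-2}\log(2n/\delta))$.*

*Proof.* The triangle inequality allows $\Lambda=n\Lambda_{\rm loc}$. In Step 2, apply Theorem 4.2 directly to the $O(n^k)$ pairs $(a,b)$ that together act on at most $k$ qubits. Then (9) holds for every listed pair other than $(0,0)$, and these pairs account for all nonzero coefficients in (5). The costs follow from Theorem 4.2 with $m=O(n^k)$. ∎

## AI use disclosure

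This paper, including its proofs, was written by an AI system.
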